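# Global Minima and Distribution-Free Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hypotheses that bring online gradient descent to a global minimum are shown to imply, by themselves, generalization bounds. A bounded continuous loss with $d$ parameters, whose risk has a single minimum for every distribution, can be learned from $L$ examples with an excess risk of optimal order $\sqrt{d/L}$. This bound involves no convexity, no Lipschitz constant and no capacity, and it cannot be achieved by minimizing the empirical risk. Similar bounds hold with several minima or with strict saddles. We also determine exactly how connected the sublevel sets of the risk must be: they should have no hole of dimension smaller than $d/2$. Connected sublevel sets therefore guarantee learning with two parameters, but not with three.

## 1 Introduction

Learning algorithms have long been justified in two separate ways. *Stochastic approximation theory* (Robbins and Monro, 1951) follows the parameters down the slopes of the risk, and makes assumptions about its shape. *Statistical learning theory* (Vapnik, 1982) ignores this shape, and makes assumptions about the capacity of the learning system.

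Bottou (1998) observed that the first theory can stand in for the second, because an online algorithm works directly on the expected risk. In the comments to his section 2.2.2, he conjectured that a general account of convergence to a *global* minimum would have to meet the concepts of the second theory. Since the distribution is unknown, a guarantee of global convergence must hold for all distributions. Does such a guarantee, which is a purely qualitative statement, already limit the number of examples needed for learning?

Earlier results need more than a qualitative statement. Convex problems can be learned without uniform convergence (Shalev-Shwartz et al., 2010) and without Lipschitz constants (Feldman, Guzmán and Vempala, 2017) (Areces and Duchi, 2025), by methods that rely on convexity. The bounds known for well behaved non convex problems depend on Lipschitz, smoothness or curvature constants (Gonen and Shalev-Shwartz, 2017) (Charles and Papailiopoulos, 2018) (Mei, Bai and Montanari, 2018). A change of parameters can make these constants arbitrarily bad.

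We show that the answer is yes, with a bound that depends only on the number of parameters. Global convergence thus leads to the conclusions of statistical learning theory, as the conjecture suggests. It does so without distribution-free uniform convergence, which can fail with two parameters.

Section 2 states the assumptions and the bound. Section 3 gives examples that mark its limits, and sections 4 and 5 prove it. The comment sections discuss variants and the origin of the tools.

## 2 A Framework for Distribution-Free Landscapes

### 2.1 Risks and Costs

The parameter $w$ belongs to a nonempty compact set $\mathcal W\subset\mathbb R^d$. The *loss* $Q(z,w)$ takes values in $[0,1]$, is measurable in the example $z$, and is continuous in $w$. A training set of $L$ independent examples is drawn from an unknown distribution $P$. The *expected risk* and its minimal value are

$$J(w)\triangleq\int Q(z,w)\,dP(z),\qquad J^*\triangleq\min_{w\in\mathcal W}J(w). \tag{2.1}$$

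We call *cost* the risk of any distribution with finite support:

$$C(w)=\sum_{n=1}^{N}p_n\,Q(z_n,w),\qquad p_n\ge0,\quad\sum_n p_n=1. \tag{2.2}$$

A convex combination of costs is again a cost.

A learning rule may return a *randomized parameter*, that is, a probability distribution $\mu$ on $\mathcal W$. We write $F(\mu)=\int F\,d\mu$ for a continuous function $F$. The comments to section 4 explain how to obtain an ordinary parameter.

### 2.2 Assumptions

Let $\mathbb S^i$ be the unit sphere of $\mathbb R^{i+1}$. A set has *no hole of dimension $i$* when every continuous map from $\mathbb S^i$ into this set extends to a continuous map from the ball into this set. For $i=0$, this means that any two of its points are joined by a path.

We assume **any one** of the following conditions. Each comes with an integer $h$.

i) *Few minima.* Every cost has at most $M$ global minima. Nothing is assumed about local minima. We set $h=2M(d+1)$.

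ii) *A local test of order $r$.* The loss is $r$ times continuously differentiable near $\mathcal W$. Whenever two costs have the same partial derivatives of orders $1,\dots,r$ at a global minimum of one of them, this point is also a global minimum of the other. We set $h=\binom{d+r}{r}$.

iii) *No low dimensional holes.* For every cost $C$ and every number $c$, the sublevel set $\{w\in\mathcal W: C(w)<c\}$ has no hole of dimension $i<d/2$. We set $h=d+2$.

We shall construct a learning rule whose output $\hat\mu$ satisfies, for every $P$, every $L\ge1$ and every $0<\delta<1$, with probability at least $1-\delta$,

$$\sqrt{J(\hat\mu)}\;\le\;\sqrt{J^*}+13\sqrt{\varepsilon},\qquad\varepsilon\triangleq\frac{h+\ln(1/\delta)}{L}. \tag{2.3}$$

The excess risk is therefore at most $26\sqrt{J^*\varepsilon}+169\,\varepsilon$.

### 2.3 Relation with Online Gradient Descent

The general online gradient algorithm performs the updates

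$$w_{t+1}=w_t-\gamma_tH(z_t,w_t),\qquad\mathbf E_zH(z,w)=\nabla C(w). \tag{2.4}$$

Bottou (1998, section 4) proves its convergence under *general convexity*: the cost has a single minimum $w^*$, and $(w-w^*)\cdot\nabla C(w)$ is bounded below by a positive number outside each neighborhood of $w^*$. The single minimum alone, if granted for all costs, is assumption (i) with $M=1$.

Consider now the non convex setting of his section 5. Let $\mathcal W$ be a ball centered at the origin, and suppose that $w\cdot\nabla_wQ(z,w)>0$ outside its interior. All minima are then interior stationary points. Suppose also that algorithm (2.4) drives every cost to its minimal value, from every starting point and for every admissible update term. The exact gradient is such a term, and it never leaves a stationary point. Every stationary point is therefore a global minimum. This gives assumption (ii) with $r=1$, and bound (2.3) with $h=d+1$.

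Sufficiently isotropic noise lets the algorithm escape from saddles that have a direction of negative curvature (Pemantle, 1990) (Ge et al., 2015). One then only asks that every point meeting the first and second order necessary conditions of optimality be a global minimum. This *strict saddle* property gives assumption (ii) with $r=2$ and $h=(d+1)(d+2)/2$.

### Comments

For one fixed distribution, a uniform law of large numbers always holds in this framework. The difficulty lies entirely in obtaining a speed that does not depend on the distribution or on the loss.

Assumptions (i) and (iii) survive any homeomorphic change of parameters. Strictly convex losses, and all their reparametrizations, satisfy both. Principal component analysis, with $Q(z,w)=1-(z\cdot w)^2$ for unit vectors $z$ and $w$, satisfies (ii) with $r=2$.

## 3 Examples

The first example shows that the rate in (2.3) is right. The next two show that the usual methods do not reach it. The last one shows that assumption (iii) cannot be weakened by one dimension.

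### 3.1 Classifying a Finite Set of Patterns

Let $\mathcal W=[0,1]^D$. An example is a pattern $i\in\{1,\dots,D\}$ with a label $y\in\{0,1\}$, and

$$Q((i,y),w)\triangleq y(1-w_i)+(1-y)w_i. \tag{3.1}$$

This is the error probability of a randomized classifier. For $L\ge D$, every learning rule has an expected excess risk of at least $c_0\sqrt{D/L}$ for some distribution, where $c_0>0$ is universal (Devroye, Györfi and Lugosi, 1996, chapter 14).

Mixing this loss with a sufficiently small amount of $|w|^2/D$ preserves the order of the lower bound and makes all costs strictly convex. The order $\sqrt{d/L}$ is therefore optimal under (i) with $M=1$, under (ii) with $r=1$, and under (iii).

The dependence on $M$ is also necessary. Keep only the $2^D$ vertices of the cube, place them on a line so that $d=1$, and apply small independent continuous perturbations to the values of the loss. A tie between $2D+1$ parameters would make the $2D$ example weights a nonzero solution of $2D$ homogeneous linear equations. The determinant of these equations is almost surely nonzero. Assumption (i) thus holds with $M=2D$, and the lower bound has order $\sqrt{M/L}$.

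### 3.2 A Single Minimum that Overfits

This example adapts a construction of Feldman (2016) so that every cost has a single minimum. Let $\mathcal W$ be the unit disk, fix $L$, and set $N=2L^2$. Choose unit vectors $a_1,\dots,a_N$ in the first quadrant. For each set $S$ of $L$ indices, let $u_S$ be the unit vector in the direction of $\sum_{i\in S}a_i$. These vectors are distinct for a generic choice of the $a_i$.

Let $\psi_S(w)=(u_S\cdot w-\alpha)_+^4/(1-\alpha)^4$, where $0<\alpha<1$ is so close to one that these convex functions have disjoint supports in the disk. Define

$$Q(i,w)\triangleq\frac1{27}\Big(|w-2a_i|^2+18\sum_{S\not\ni i}\psi_S(w)\Big). \tag{3.2}$$

This loss lies in $[0,1]$ and is strictly convex.

Draw the examples uniformly. With probability at least $3/4$ they are distinct and form a set $S$. The mean of the corresponding points $2a_i$ lies outside the disk, so the quadratic part of the empirical risk is minimal at $u_S$. The other part vanishes there. The single minimum of the empirical risk is therefore $u_S$. However

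$$J(u_S)-J^*\ \ge\ J(u_S)-J(0)\ \ge\ \frac{18}{27}\Big(1-\frac LN\Big)-\frac4{27}\ >\ \frac16. \tag{3.3}$$

Taking the union of these example spaces over all $L$ gives one loss for which empirical risk minimization has no distribution-free rate.

### 3.3 General Convexity without Capacity Control

One could repair the previous example by shrinking the disk. No restriction of the parameters repairs the next one.

Consider the Klein model of the hyperbolic plane, that is, the open unit disk with straight segments as geodesics. Along geodesics, the squared hyperbolic distance to a point is strictly convex, and the distance to a convex set is convex (Bridson and Haefliger, 1999, chapters II.1 and II.2).

Fix $L$ and set $N=2^L$. Take $N$ disjoint hyperbolic half-planes at a common distance $R/4>0$ from the origin. Let $\mathcal W$ be the disk of hyperbolic radius $R$ around the origin. Let $s_j(w)$ be the distance from $w$ to the complement of the $j$-th half-plane, and let $a_j\in\mathcal W$ be the point where $s_j=3R/4$. An example consists of an index $i$ and a set of indices $A$, and

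$$Q((i,A),w)\triangleq\frac{\mathrm{dist}(w,a_i)^2}{8R^2}+\sum_{j\in A}\frac{s_j(w)^4}{2R^4}. \tag{3.4}$$

At most one $s_j(w)$ is nonzero, so the loss lies in $[0,1]$. Every cost is strictly convex along geodesics. It therefore has a single minimum $w^*$, and $(w-w^*)\cdot\nabla C(w)>0$ elsewhere. By compactness, every cost is generally convex on $\mathcal W$.

Let $\mathcal W_0$ be any subset of $\mathcal W$ that contains, for each distribution, a parameter with excess risk at most $1/128$. Considering the single example $(i,\emptyset)$, we find $w_i\in\mathcal W_0$ within distance $R/4$ of $a_i$. Hence $s_i(w_i)\ge R/2$.

Now draw examples $(1,A)$ with $A$ uniformly random. With probability $1-(1-2^{-L})^N>1/2$, some index $i$ belongs to none of the $L$ observed sets. The expected risk of $w_i$ then exceeds its empirical risk by at least $1/64$. No uniform convergence bound that depends only on $d$ and $L$, and tends to zero, can hold on $\mathcal W_0$.

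### 3.4 Connected Sublevel Sets without Learning

Let $k=\lceil d/2\rceil$, and consider a small network of $k$ units. Each unit has a parameter $s_l\in[0,1]$, and the output weights $\lambda_l$ form a probability vector. An example is any infinitely differentiable function $z:[0,1]\to[0,1]$, and

$$Q(z,(\lambda,s))\triangleq\sum_{l=1}^k\lambda_l\,z(s_l). \tag{3.5}$$

This is a smooth loss on a convex polytope of dimension $2k-1$. When $d$ is even, we add an unused coordinate in $[0,1]$.

#### 3.4.1 Shape of the Sublevel Sets

A cost has the form (3.5) with an averaged function $\bar z$. Let $U=\{\bar z<c\}\subset[0,1]$. If $U$ is empty, so is the sublevel set $\{C<c\}$. Otherwise, this sublevel set projects onto

$$E=\{s\in[0,1]^k:\ s_l\in U\text{ for some }l\}.$$

For fixed $s\in E$, the admissible weights form a convex set. This set contains the probability vector proportional to $(c-\bar z(s_l))_+$, which depends continuously on $s$. Moving $\lambda$ linearly to this vector retracts the sublevel set by deformation onto a copy of $E$.

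Cover $E$ with the relatively open convex sets $\{s:s_l\in U_a\}$, where $U_a$ runs over the components of $U$. Finitely many distinct sets of this cover intersect exactly when their indices $l$ are distinct. By the nerve theorem (Hatcher, 2002, corollary 4G.3), $E$ is homotopy equivalent to a join of $k$ nonempty discrete sets. Such a join has no hole of dimension $i\le k-2$ (Matoušek, 2003, section 4.4).

The sublevel sets thus have no hole of dimension $i<d/2-1$. Assumption (iii) asks for exactly one more dimension.

#### 3.4.2 Failure of Every Learning Rule

Fix $L$ and set $N=3\cdot4^L$. Choose smooth functions $\varphi_1,\dots,\varphi_N$ from $[0,1]$ to $[0,1]$, with disjoint supports, each reaching the value one. Under distribution $P_i$, an example is $z=1-\sum_{j\in A}\varphi_j$, where $A$ contains $i$ and contains each other index independently with probability $1/4$. The minimal risk is zero, and

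$$J_i(\lambda,s)\ge\frac34\,(1-\psi_i),\qquad\psi_i\triangleq\sum_l\lambda_l\varphi_i(s_l),\qquad\sum_i\psi_i\le1. \tag{3.6}$$

Draw $i$ uniformly. Given the training set, $i$ is uniform on the intersection $T$ of the observed sets $A$. The number $|T|-1$ is binomial with parameters $N-1$ and $4^{-L}$. The output of any learning rule, randomized or not, therefore satisfies

$$\mathbf E\,\psi_i\le\mathbf E\,\frac1{|T|}\le\frac{4^L}{N}=\frac13. \tag{3.7}$$

For every $L$ and every rule, some distribution $P_i$ thus gives an expected excess risk of at least $1/2$.

## 4 Learning by Reweighting

This section proves (2.3) from one property of the loss. Section 5 derives this property from each of the three assumptions.

### 4.1 The Helly Number of a Loss

Given costs $C_1,\dots,C_m$ and a probability vector $p$, define

$$V(p)\triangleq\min_{w\in\mathcal W}\sum_jp_jC_j(w). \tag{4.1}$$

We say that the loss has *Helly number at most $h$* if, for every finite family of costs, $V$ reaches its maximum at a vector with at most $h$ nonzero coordinates. In other words, the hardest mixture of any number of distributions needs only $h$ of them. We assume this property throughout section 4.

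### 4.2 Minimax Parameters

We need a way to break ties that does not depend on the training set. The continuous functions on $\mathcal W$ form a separable space, so there is a sequence of costs $G_1,G_2,\dots$ that is dense among all costs for the uniform norm. Set $\eta=1/L$ and

$$\Omega(\mu)\triangleq\eta\sum_{i\ge1}2^{-i}G_i(\mu)^2\ \in[0,\eta]. \tag{4.2}$$

For a nonempty finite family of costs $(C_j)_{j\in I}$, define

$$\Phi_I(\mu)\triangleq\max_{j\in I}C_j(\mu)+\Omega(\mu),\qquad\phi_I\triangleq\min_\mu\Phi_I(\mu). \tag{4.3}$$

The minimum exists because $\Phi_I$ is continuous on the weakly compact set of randomized parameters. We select a minimizer $\mu_I$ as a measurable function of the costs $(C_j)_{j\in I}$ alone.

Since the square is strictly convex, two minimizers give the same value to each $G_i$. They therefore agree on every cost. In particular they agree on every function $Q(z,\cdot)$, and hence on $J$.

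**Lemma.** There is a probability vector $p$ on $I$, whose support $B$ has at most $h$ elements, such that

$$\forall\nu,\qquad\sum_jp_jC_j(\nu)+\Omega(\nu)\ \ge\ \phi_I. \tag{4.4}$$

Moreover, $\mu_I$ and $\mu_B$ agree on every cost and on $J$.

To prove this, write $\mu=\mu_I$ and introduce the continuous function $G=2\eta\sum_i2^{-i}G_i(\mu)\,G_i$. Expanding the squares gives

$$\Omega(\nu)=\Omega(\mu)+G(\nu)-G(\mu)+\eta\sum_i2^{-i}\big(G_i(\nu)-G_i(\mu)\big)^2. \tag{4.5}$$

Compare $\Phi_I(\mu)$ with $\Phi_I((1-s)\mu+s\nu)$, use the convexity of the maximum, divide by $s$, and let $s$ decrease to zero. We obtain

$$\forall\nu,\qquad\max_jC_j(\nu)+G(\nu)\ \ge\ v\triangleq\max_jC_j(\mu)+G(\mu).$$

By the minimax theorem, some probability vector $p$ satisfies

$$\forall w,\qquad\sum_jp_jC_j(w)+G(w)\ge v. \tag{4.6}$$

Let $G^{(n)}$ be the $n$-th partial sum of $G$, so that $0\le G-G^{(n)}\le2^{1-n}\eta$. The functions $C_j+G^{(n)}$ are costs multiplied by a common positive factor. The Helly property therefore gives a probability vector $p^{(n)}$, with at most $h$ nonzero coordinates, such that $\sum_jp_j^{(n)}C_j+G^{(n)}\ge v-2^{1-n}\eta$ on $\mathcal W$.

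A limit point $p$ of these vectors has at most $h$ nonzero coordinates and satisfies (4.6). By (4.5), the left hand side of (4.4) is then at least $v+\Omega(\mu)-G(\mu)=\phi_I$.

Finally, (4.4) implies $\phi_B\ge\phi_I\ge\Phi_B(\mu_I)$. Thus $\mu_I$ also minimizes $\Phi_B$, which completes the proof.

### 4.3 The Learning Rule

Bound (2.3) holds for any output when $L<4h$. Otherwise we form $4h$ disjoint mini-batches of

$$b\triangleq\Big\lfloor\frac L{4h}\Big\rfloor\ge\frac L{8h} \tag{4.7}$$

examples. Let $C_j$ be the empirical risk of the $j$-th mini-batch. Give each mini-batch a budget $a_j=1$, and repeat the following round while $\sum_ja_j>2h$.

- Let $I=\{j:a_j>0\}$. Find $\mu_I$ and a vector $p$ given by the lemma, extended by zeros outside $I$.
- Replace $a$ by $a-\tau p$, where $\tau$ is the largest number that keeps all budgets nonnegative and their sum at least $2h$.

The output $\hat\mu$ is the parameter $\mu_I$ of the last round.

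Each round starts with more than $2h$ positive budgets, and each round except the last exhausts one of them. There are therefore at most $2h$ rounds.

### 4.4 Generalization Bound

Let $w^*$ minimize $J$. For a set $T$ of mini-batches, let $C_T$ be the average of their costs. Let $I$ and $B$ be the sets used in the last round.

**Step a.** We first bound the cost of the output on the surviving mini-batches. The sets of positive budgets decrease from round to round, and so do the minimax values (4.3). Applying (4.4) to the point $w^*$ thus shows that, for the vector $p$ of every round,

$$\phi_I\le\sum_jp_jC_j(w^*)+\eta.$$

Multiply by $\tau$ and sum over the rounds. The numbers $\tau$ add up to $2h$, and the final budgets satisfy

$$2h\,\phi_I\le\sum_j(1-a_j)\,C_j(w^*)+2h\,\eta.$$

The coefficients $1-a_j$ lie in $[0,1]$ and add up to $2h$. If $T^*$ indexes the $2h$ largest values $C_j(w^*)$, we conclude that

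$$\max_{j\in I}C_j(\hat\mu)\le\phi_I\le C_{T^*}(w^*)+\eta. \tag{4.8}$$

**Step b.** We now control finitely many deviations. Let $\bar X$ be the average of $n$ independent variables in $[0,1]$ with mean $x_0$. The probability of the tail beyond a value $x$ is at most $e^{-n\,\mathrm{kl}(x,x_0)}$, where $\mathrm{kl}$ is the relative entropy of Bernoulli distributions (Hoeffding, 1963, theorem 1). Since $\mathrm{kl}(x,x_0)\ge(\sqrt x-\sqrt{x_0})^2$, each of the events

$$\sqrt{\bar X}>\sqrt{x_0}+t,\qquad\sqrt{\bar X}<\sqrt{x_0}-t$$

has probability at most $e^{-nt^2}$. Consider the inequalities

$$\sqrt{C_T(w^*)}\le\sqrt{J^*}+t\qquad\text{for }|T|=2h, \tag{4.9}$$

$$\sqrt{J(\mu_A)}\le\sqrt{C_T(\mu_A)}+t\qquad\text{for }|T|=h,\ A\neq\emptyset,\ A\cap T=\emptyset. \tag{4.10}$$

For fixed disjoint sets $A$ and $T$, the parameter $\mu_A$ is independent of the examples in $T$. Each inequality therefore fails with probability at most $e^{-hbt^2}$.

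There are at most $3^{4h}$ inequalities, since they are indexed by pairs of disjoint sets if we take $A=\emptyset$ in (4.9). They all hold with probability at least $1-\delta$ when

$$t^2=\frac{4h\ln3+\ln(1/\delta)}{hb}\ \le\ 36\,\varepsilon. \tag{4.11}$$

**Step c.** Since $|I|>2h$ and $|B|\le h$, there is a set $T\subset I\setminus B$ of $h$ mini-batches. By the lemma, $\hat\mu$ and $\mu_B$ agree on $C_T$ and on $J$. Using (4.10), (4.8) and (4.9) in this order gives

$$\sqrt{J(\hat\mu)}\le\sqrt{C_T(\hat\mu)}+t\le\sqrt{C_{T^*}(w^*)+\eta}+t\le\sqrt{J^*}+2t+\sqrt\eta. \tag{4.12}$$

Since $t\le6\sqrt\varepsilon$ and $\eta\le\varepsilon$, bound (2.3) follows.

### Comments

When every cost has a single minimum, we can take $\eta=0$. The proof of (4.4) is unchanged, and this inequality forces every minimizer of $\Phi_I$ to be the point mass at the minimum of $\sum_jp_jC_j$. The rule then returns an ordinary parameter, which minimizes a reweighted empirical risk. Under general convexity, it is the limit of online gradient descent on the training set with suitable presentation frequencies. Section 3.2 shows that equal frequencies may fail.

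In general, Markov's inequality shows that a parameter drawn from $\hat\mu$ has at most twice its excess risk with probability at least $1/2$. One can draw $\lceil\log_2(1/\delta)\rceil$ parameters and keep the best on $L$ fresh examples. By the deviation bounds of step b, this ordinary parameter satisfies (2.3) with a larger universal constant, with probability at least $1-3\delta$.

Steps b and c form a sample compression argument (Littlestone and Warmuth, 1986). Its combination with Helly's theorem comes from the scenario approach to convex programs (Calafiore and Campi, 2005), where discarding constraints is also a known device (Campi and Garatti, 2011). The budgets resemble the filters of robust statistics (Diakonikolas and Kane, 2023).

## 5 Helly Numbers of General Landscapes

It remains to show that each assumption of section 2.2 bounds the Helly number by the announced integer $h$. Assumption (ii) requires only linear algebra. The other two require topology.

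### 5.1 Local Tests

Assume (ii). Let $p$ maximize (4.1), and let $w$ minimize $\sum_jp_jC_j$. Consider the probability vectors $q$ such that $\sum_jq_jC_j$ and $\sum_jp_jC_j$ have the same derivatives of orders $1,\dots,r$ at $w$. They form a nonempty polytope, defined by $q\ge0$ and by $\binom{d+r}{r}=h$ linear equations, including $\sum_jq_j=1$.

The linear function $\sum_jq_jC_j(w)$ is maximal at a vertex $q$ of this polytope, which has at most $h$ nonzero coordinates. By assumption, $w$ also minimizes $\sum_jq_jC_j$. Hence

$$V(q)=\sum_jq_jC_j(w)\ge\sum_jp_jC_j(w)=V(p), \tag{5.1}$$

and the Helly number is at most $h$.

### 5.2 Antipodal Costs

**Lemma.** If the Helly number exceeds $h$, there are a number $c$ and costs $F_u$, depending continuously on $u\in\mathbb S^{h-1}$ for the uniform norm, such that

$$\forall u,\qquad\min_wF_u(w)<c, \tag{5.2}$$

$$\forall u,\ \forall w,\qquad\max\big(F_u(w),F_{-u}(w)\big)\ge c. \tag{5.3}$$

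Indeed, take a family of costs that violates the Helly property. Choose a maximizer $p$ of $V$ with the smallest support, discard the indices outside this support, and set $c=V(p)$. The remaining simplex has dimension at least $h$. The point $p$ lies in its relative interior, and $V<c$ on its boundary.

Identify $\mathbb S^{h-1}$ with the unit sphere of an $h$-dimensional space of directions in this simplex. The ray leaving $p$ in direction $u$ meets the boundary at a point $p(u)$ that depends continuously on $u$. The costs $F_u=\sum_jp_j(u)C_j$ satisfy (5.2). They satisfy (5.3) because $p$ lies between $p(u)$ and $p(-u)$.

### 5.3 Few Minima

Assume (i). We use the following theorem of Fan (1952). If finitely many closed sets cover $\mathbb S^n$, and none contains two antipodal points, then there is a point $u$ such that at least $n+2$ of the sets contain $u$ or $-u$.

Suppose that the Helly number exceeds $h=2M(d+1)$, and consider the costs $F_u$ of section 5.2.

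**Step a.** By (5.2) and (5.3), no parameter minimizes both $F_u$ and $F_{-u}$. The pairs $(u,w)$ such that $w$ minimizes $F_u$ form a compact set. There is therefore $\rho>0$ such that, for every $u$, the minima of $F_u$ are farther than $\rho$ from those of $F_{-u}$.

**Step b.** Since $\mathcal W$ is a compact subset of $\mathbb R^d$, its covering dimension is at most $d$. We can cover it with finitely many closed sets $\mathcal W_a$ of diameter at most $\rho$, so that no point belongs to more than $d+1$ of them. Define

$$U_a\triangleq\{u\in\mathbb S^{h-1}:F_u\text{ has a global minimum in }\mathcal W_a\}. \tag{5.4}$$

These sets are closed and cover the sphere. By step a, none contains two antipodal points.

**Step c.** Each point belongs to at most $M(d+1)$ sets $U_a$. At most $h$ sets therefore contain $u$ or $-u$, whereas Fan's theorem requires $h+1$ for some $u$. This contradiction shows that the Helly number is at most $h$.

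### 5.4 Sublevel Sets without Holes

Assume (iii), and set $k=\lceil d/2\rceil$. Suppose that the Helly number exceeds $d+2$, so that section 5.2 provides costs $F_u$ for $u\in\mathbb S^{d+1}$. By compactness, we can choose $\beta>0$ and then $0<\rho<1$ such that

$$\min_wF_u(w)<c-(k+1)\beta\ \text{ for all }u,\qquad\|F_u-F_v\|_\infty\le\beta\ \text{ when }|u-v|\le2\rho. \tag{5.5}$$

**Step a.** We replace the sphere by a polytope. Choose a finite set $X\subset\mathbb S^{d+1}$ such that every point of the sphere is at distance less than $\rho$ from $X$. Its convex hull $\Pi\subset\mathbb R^{d+2}$ contains the origin in its interior.

Every proper face of $\Pi$ is the set $\sigma(u)$ on which some linear form $x\mapsto u\cdot x$ is maximal, with $|u|=1$. The vertices of $\sigma(u)$ are the points of $X$ closest to $u$, and are therefore within distance $\rho$ of $u$.

We can assume that $X$ is in general position. Two disjoint nonempty groups with $d+4$ points in total give $d+2$ differences, taken within each group from a base point. After small independent random perturbations along the sphere, these differences are almost surely linearly independent. The two groups then cannot lie in parallel hyperplanes.

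The opposite faces $\sigma(u)$ and $\sigma(-u)$ thus have at most $d+3$ vertices in total, and one of them has at most $\lfloor(d+3)/2\rfloor=k+1$. If $\Sigma$ denotes the union of the faces of dimension at most $k$, we obtain

$$\forall u,\qquad\sigma(u)\subset\Sigma\quad\text{or}\quad\sigma(-u)\subset\Sigma. \tag{5.6}$$

**Step b.** We build a continuous map $g:\Sigma\to\mathcal W$. Fix a vertex $x_\sigma$ in each face $\sigma$. Proceeding by increasing dimension, we ensure that

$$F_{x_\sigma}<c-(k+1-\dim\sigma)\,\beta\quad\text{on }g(\sigma). \tag{5.7}$$

For a vertex $x$, let $g(x)$ be a minimum of $F_x$. Consider next a face $\sigma$ of dimension $1\le i\le k$. Its vertices are within distance $2\rho$ of each other. By (5.5) and the induction hypothesis, $g$ sends its boundary into the sublevel set $\{F_{x_\sigma}<c-(k+1-i)\beta\}$. This boundary is a topological sphere of dimension $i-1<d/2$. Assumption (iii) therefore extends $g$ to $\sigma$ within this sublevel set.

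Now let $x\in\Sigma\cap\sigma(u)$. The smallest face containing $x$ has dimension at most $k$ and lies in $\sigma(u)$. Its chosen vertex is within distance $\rho$ of $u$. Thus (5.5) and (5.7) give

$$x\in\Sigma\cap\sigma(u)\quad\Longrightarrow\quad F_u(g(x))<c. \tag{5.8}$$

**Step c.** Extend $g$ to a continuous map from the whole boundary of $\Pi$ into $\mathbb R^d$, using Tietze's theorem, and define

$$\tilde g(x)\triangleq\big(g(x),\ \mathrm{dist}(x,\Sigma)\big)\in\mathbb R^{d+1}. \tag{5.9}$$

There are a direction $u$ and points $x\in\sigma(u)$ and $y\in\sigma(-u)$ such that $\tilde g(x)=\tilde g(y)$. This is a theorem of Bajmóczy and Bárány (1979), which can be checked as follows. Let $\pi$ be the nearest point projection onto $\Pi$. For each integer $n\ge2$, the Borsuk–Ulam theorem gives $u_n\in\mathbb S^{d+1}$ with $\tilde g(\pi(nu_n))=\tilde g(\pi(-nu_n))$. The point $\pi(nu_n)$ maximizes over $\Pi$ the linear form with coefficients $u_n-\pi(nu_n)/n$, and likewise for $-u_n$. Any limit point of $(u_n,\pi(nu_n),\pi(-nu_n))$ is therefore a suitable triple $(u,x,y)$.

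By (5.6), one of the points $x$ and $y$ belongs to $\Sigma$. The last coordinate of $\tilde g$ shows that the other one does too. By (5.8), the parameter $w=g(x)=g(y)\in\mathcal W$ satisfies both $F_u(w)<c$ and $F_{-u}(w)<c$. This contradicts (5.3). The Helly number is therefore at most $d+2$.

### Comments

The count of derivatives in section 5.1 is Carathéodory's argument. For $r=2$, it parallels the bound of Kuiper (1970) on the codimension of tight immersions. The extra coordinate in (5.9) is the constraint method of Blagojević, Frick and Ziegler (2014).

Half the dimension already appears in topological Helly theorems (Matoušek, 1997) (Goaoc et al., 2017). These theorems make assumptions on all the intersections of a family of sets, whereas assumption (iii) concerns one sublevel set at a time. The case $d=2$ is related to the result of van der Holst, Laurent and Schrijver (1995) on spaces of functions with connected positive supports in planar graphs.

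In learning theory, theorems of Borsuk–Ulam type have been used to limit replicability (Chase et al., 2023) and to bound from below the dimension of convex surrogate problems (Chornomaz, Moran and Waknine, 2024). Here they yield an upper bound on the number of examples.

### 5.5 Learning from the Shape of the Costs

We can now collect the results, for a loss in $[0,1]$ that is continuous on a compact subset of $\mathbb R^d$.

a) Under any one of the assumptions (i), (ii), (iii), the rule of section 4.3 satisfies, for every distribution and with probability at least $1-\delta$,

$$\sqrt{J(\hat\mu)}\le\sqrt{J^*}+13\sqrt{\frac{h+\ln(1/\delta)}{L}},$$

with $h=2M(d+1)$, $h=\binom{d+r}{r}$ and $h=d+2$ respectively.

b) The resulting order $\sqrt{d/L}$ is optimal for a single minimum, for a first order test, and for assumption (iii) (section 3.1).

c) Even when $d=2$ and all costs are generally convex, empirical risk minimization and uniform convergence over an adequate subset of parameters admit no such bound (sections 3.2 and 3.3).

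d) The threshold in assumption (iii) is exact in every dimension. If only the holes of dimension smaller than $d/2-1$ are excluded, there is a smooth loss for which every rule has a worst case expected excess risk of at least $1/2$ for every $L$ (section 3.4).

In particular, path connected sublevel sets guarantee distribution-free learning if and only if $d\le2$.

## 6 Conclusion

A loss for which the general online gradient algorithm always reaches a global minimum can be learned at the rate of a classifier whose Vapnik–Chervonenkis dimension equals its number of parameters. The reason is that the hardest mixture of distributions has few components, so that a suitable reweighting of the training set generalizes. A single minimum, or the absence of holes below half the dimension, has the same effect.

Two questions remain open. For strict saddles, our upper bound on the number of examples is quadratic in $d$, while the lower bound is linear. Our rule also stores the training set and solves exact minimax problems, and we do not know whether an algorithm that sees each example once, with little memory, can achieve the same bound.
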